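# Strong converse for the feedback-assisted classical capacity of phase-insensitive optical channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that noiseless classical feedback does not increase the classical capacity of any memoryless, single-mode, phase-insensitive bosonic Gaussian channel under a mean photon-number constraint. The class includes all thermal-loss, amplifier and additive-noise channels, including those with positive quantum capacity. The sender and receiver start unentangled, but they may keep quantum memories and act adaptively. We also prove a strong converse. If the total input photon number obeys a cutoff for every feedback history, then the success probability decays exponentially at every rate above capacity. It still tends to zero under a feedback version of the photon-number occupation constraint. The proof follows the entanglement among sender, receiver and environment, measured by complex interpolation between the Hilbert norm and the projective tensor norm.

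## I. Introduction

The classical capacity of a channel is the largest rate at which messages can be sent with vanishing error. A strong converse adds that the error tends to one at every larger rate. Such a threshold is a limit on the physical link only if interaction cannot move it, since most links come with a return path. For classical memoryless channels, Shannon showed that even perfect feedback leaves the capacity unchanged [1].

Shannon's theorem fails for quantum channels: classical feedback can raise the capacity by an arbitrarily large amount [2]. Feedback is known to be useless for entanglement-breaking channels [3], with a strong converse in finite dimensions [4], and for erasure and pure-loss channels [5]. General upper bounds appear in [5], [6], and a recent one is based on the entanglement of formation [7]. The difficulty is that the parties may use some channel uses to build entanglement, improve it through feedback, and then spend it on dense coding.

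This paper concerns phase-insensitive Gaussian channels, the standard models of optical fibers, free-space links and amplifiers. Let $\tau$ be the gain, $N_B$ the mean output photon number for a vacuum input, and $N_S$ the allowed mean input photon number. The capacity without feedback is [8], [9]

$$C=g(\tau N_S+N_B)-g(N_B),\qquad g(x)=(x+1)\ln(x+1)-x\ln x. \tag{1}$$

Roy Bardhan, García-Patrón, Wilde and Winter [10] proved that $C$ is a strong converse rate under a photon-number occupation constraint, extending the pure-loss result of [11]. Adesso, Lami and Giovannetti [12] have since obtained the capacity, and a strong converse under a photon cutoff, for all single-mode Gaussian channels. None of these results allows feedback. With feedback, the entropy bound of [5] gives the weak converse rate $g(\tau N_S+N_B)$, which misses the whole noise term in (1). To our knowledge, the feedback capacity has not been determined in the literature outside the pure-loss and entanglement-breaking cases.

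Here we determine it for every phase-insensitive channel. For codes with classical feedback and no initial entanglement, the capacity under the mean photon-number constraint equals $C$ (Corollary 2). Under the occupation constraint (8), with leakage $\delta$, every such code of blocklength $n$ and rate $R>C$ satisfies

$$\sqrt{p_{\rm succ}}\le\sqrt\delta+Ke^{-\zeta n}$$

for constants $K,\zeta>0$ independent of $n$ and of the code (Corollary 1).

The argument of [10] uses the minimum output Rényi entropy theorem [13] to smooth the output of each codeword. With feedback, the codeword depends on the receiver's outcomes, and that smoothing is no longer available. As in [5], [7], we instead follow a potential from one channel use to the next. Our potential involves the environment as a third party. The main step is an entropy inequality for one channel use in the presence of quantum memories. We prove it by measuring the input very weakly and compensating with filters on the other two parties. A lemma of complex analysis then turns this inequality into a Rényi-type bound that does not depend on the size of the memories.

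Several ingredients have precedents. Projective norms were used to quantify entanglement in [14]. Derivatives of interpolation scales were studied by Rochberg and Weiss [15], and interpolation is an established route to quantum entropy inequalities [16]. Our use of gradual measurement is modeled on Eldan's stochastic localization [17].

Section II describes the channels, the codes and the norms. Section III proves the one-use inequalities, the main theorem and its two corollaries. Section IV concludes.

## II. Preliminaries

Logarithms are natural, $H$ is the von Neumann entropy, and $\|\cdot\|$ is the Hilbert or operator norm. Inner products are antilinear in the first argument. A mode has annihilation operator $a$ and number operator $\hat n$.

### A. Phase-insensitive Gaussian channels

A phase-insensitive channel $\mathcal P$ with parameters $\tau>0$ and $N_B\ge\max\{0,\tau-1\}$ acts on characteristic functions by

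$$\chi(\mu)\mapsto\chi(\sqrt\tau\mu)\exp\!\big[-(N_B+\tfrac{1-\tau}2)|\mu|^2\big].$$

The cases $\tau<1$, $\tau=1$ and $\tau>1$ are the thermal-loss, additive-noise and amplifier channels. Throughout we fix $\mathcal P$ and $N_S>0$, and put

$$N_S'=\tau N_S+N_B,\qquad \lambda=\tau\ln(1+1/N_S').$$

*Structural decomposition.* Let $G=N_B+1$, $\eta=\tau/G$ and $q=N_B/G$. The channel $\mathcal P$ is a pure-loss channel of transmissivity $\eta$ followed by a quantum-limited amplifier of gain $G$ [18]. It therefore has the dilation $V=V_{\rm amp}V_{\rm loss}$, where

$$V|j\rangle=\sum_{i=0}^j\sum_{l\ge0}v(i,l|j)\,|j-i\rangle_{A_0}|i+l\rangle_{B'}|l\rangle_{E'},$$

$$v(i,l|j)^2=\binom ji\eta^i(1-\eta)^{j-i}\binom{i+l}l(1-q)^{i+1}q^l .$$

The output $B'$ goes to the receiver, Bob. We assign $E'$ to a third party, Eve. We assign $A_0$ to the sender, Alice, who never acts on it.

For $q<s<1$ we have $\binom{i+l}ls^l\le(1-s)^{-i-1}$. Hence there are an integer $c_1\ge1$ and a number $c_2>0$ such that

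$$v(i,l|j)\le e^{-c_2l}\quad\text{whenever } l\ge c_1(j+1). \tag{2}$$

For coherent states $|y\rangle$, expansion in the number basis gives

$$\langle\sqrt G\,y|_{B'}V_{\rm amp}=G^{-1/2}\,|\sqrt{N_B}\,\bar y\rangle_{E'}\langle y| . \tag{3}$$

So heterodyning $B'$ amounts to heterodyning the amplifier's input. The channel from that input to $E'$ is

$$\mathcal C(X)=\int\frac{d^2y}\pi\,\langle y|X|y\rangle\,|\sqrt{N_B}\,\bar y\rangle\langle\sqrt{N_B}\,\bar y| . \tag{4}$$

### B. Codes with classical feedback

An $(n,M)$ feedback code sends one of $M$ equiprobable messages in $n$ channel uses. Its rate is $n^{-1}\ln M$. Alice and Bob have memories with separable Hilbert spaces, initially in a product state.

Bob applies a quantum instrument before the first use and after each use. The outcomes $x_0,\dots,x_n$ lie in countable sets and are reported to Alice. Before use $k$, Alice produces the input mode from her memory by a channel that depends on the message $m$ and on $x_0,\dots,x_{k-1}$. Bob's estimate $\hat m(x)$ is a function of the transcript $x=(x_0,\dots,x_n)$. Shared randomness is included through $x_0$.

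The parties may keep their purifying systems. We therefore assume that the memories start one-dimensional, that Alice applies isometries, and that Bob has one Kraus operator per outcome.

For fixed $m$ and $x$, Alice's isometries define a state $\rho_{m,x}$ of the $n$ input modes. Bob's operators define a POVM $\{\Lambda_x\}$ on the $n$ output modes. The probability of $x$ given $m$ is $\operatorname{Tr}[\Lambda_x\mathcal P^{\otimes n}(\rho_{m,x})]$. For a bounded operator $Y$ on the input modes, define

$$p_{\rm all}[Y]=\frac1M\sum_{m,x}\operatorname{Tr}\big[\Lambda_x\mathcal P^{\otimes n}(Y\rho_{m,x}Y^\dagger)\big].$$

Let $p_{\rm succ}[Y]$ and $p_{\rm err}[Y]$ be the parts of this sum with $\hat m(x)=m$ and $\hat m(x)\ne m$. The square root of each quantity obeys the triangle inequality in $Y$. The success probability is $p_{\rm succ}=p_{\rm succ}[I]$.

### C. Interpolated norms and tripartite entanglement

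Let $A\otimes B\otimes E$ be finite-dimensional, with factors held by Alice, Bob and Eve. The *projective norm* $|\cdot|_1$ has as its unit ball the convex hull of the unit product vectors $\varphi_A\otimes\varphi_B\otimes\varphi_E$. Its dual $|\cdot|_{-1}$ is the largest overlap with such a vector. For $-1<\theta<1$, set

$$|v|_\theta=\inf_f\ \max_\pm\ \sup_{t\in\mathbb R}|f(\pm1+it)|_{\pm1}.$$

Here $f$ is bounded and continuous on $|\operatorname{Re}z|\le1$, analytic inside, and satisfies $f(\theta)=v$. For a map $F$ between tripartite spaces, $|F|_\theta$ denotes the induced norm. We write $p=2/(1+\theta)$ throughout.

We use four standard facts of complex interpolation [19].

- **(I1)** The norm $|\cdot|_{-\theta}$ is dual to $|\cdot|_\theta$. In particular $|\cdot|_0$ is self-dual, so it is the Hilbert norm.
- **(I2)** Let $F(z)$ be bounded and continuous on a closed substrip of $|\operatorname{Re}z|\le1$ and analytic inside. Then $\theta\mapsto\ln\sup_t|F(\theta+it)|_\theta$ is convex. On $0\le\theta\le1$ this remains true if the domain or range consists of families $(v_y)$ with norm $(\int|v_y|_\theta^p\,d\mu)^{1/p}$. Vectors are included as maps from $\mathbb C$.
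- **(I3)** Given $v$ and $\theta\in(-1,1)$, there is an analytic *extremal function* $f$ on $|\operatorname{Re}z|<1$ with $f(\theta)=v$ and $|f(z)|_{\operatorname{Re}z}=|v|_\theta$ for all $z$. Montel's theorem gives this with "$\le$". Equality follows from the maximum principle, applied to the pairing with the corresponding function for a norming vector.
- **(I4)** Product operators satisfy $|X_A\otimes X_B\otimes X_E|_\theta\le\|X_A\|\|X_B\|\|X_E\|$. In particular, local isometries preserve all the norms.

For a unit vector $\psi$, the quantity $\mathsf T_\theta(\psi)=\frac2\theta\ln|\psi|_\theta$ is nonnegative and nondecreasing in $\theta\in(0,1]$. Define

$$\mathsf T(\psi)=\lim_{\theta\downarrow0}\mathsf T_\theta(\psi),\qquad \mathsf T_B(\psi)=\mathsf T(\psi)-H(B)_\psi,$$

where $B$ stands for everything Bob holds.

**Lemma 1.** *If $U$ is unitary and $|U^{\pm1}|_1\le\Lambda$, then $|\mathsf T(U\psi)-\mathsf T(\psi)|\le2\ln\Lambda$. The function $\mathsf T$ is continuous. For a differentiable curve $v(\theta)$ with $\|v(0)\|=1$,*

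$$\frac d{d\theta}\Big|_{0+}\ln|v(\theta)|_\theta=\tfrac12\mathsf T(v(0))+\operatorname{Re}\langle v(0),v'(0)\rangle. \tag{5}$$

*Proof.* By (I2), $|U^{\pm1}|_\theta\le\Lambda^\theta$. This proves the first claim for every $\mathsf T_\theta$, and hence for $\mathsf T$. Any two unit vectors are related by a unitary with $\|U-I\|=O(\|\psi-\psi'\|)$. On a fixed space, the functions $\mathsf T_\theta$ therefore have a common Lipschitz constant. Now (5) follows from $\ln|v|_\theta=\ln\|v\|+\frac\theta2\mathsf T_\theta(v/\|v\|)$. ∎

We also need the Hessian of $\operatorname{Tr}\rho\ln\rho$. For $\rho>0$ with eigenvalues $\rho_i$, and Hermitian $\Delta$, it is

$$\mathcal B_\rho(\Delta)=\int_0^\infty\operatorname{Tr}\big[(\Delta(\rho+u)^{-1})^2\big]du=\sum_{i,j}\int_0^1\frac{|\Delta_{ij}|^2\,ds}{(1-s)\rho_j+s\rho_i}. \tag{6}$$

For any operator $S$ and $s\in[0,1]$, define

$$Q_{\rho,S}(s)=\sum_{i,j}\frac{|S_{ij}|^2}{(1-s)\rho_j+s\rho_i}
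=\max_X\Big\{2\operatorname{Re}\operatorname{Tr}X^\dagger S-(1-s)\operatorname{Tr}\rho X^\dagger X-s\operatorname{Tr}\rho XX^\dagger\Big\}. \tag{7}$$

## III. Strong converse with feedback for all phase-insensitive Gaussian channels

We consider two constraints on the inputs.

- The *mean photon-number constraint* requires the expected photon numbers of the $n$ inputs, averaged over messages and feedback, to sum to at most $nN_S$. Under this constraint the strong converse fails even without feedback [11], [12].
- Let $\Pi$ project onto total photon number at most $\lceil nN_S\rceil$. The *occupation constraint with leakage $\delta$* is
$$p_{\rm all}[I-\Pi]\le\delta. \tag{8}$$
Without feedback it reads $\frac1M\sum_m\operatorname{Tr}[\Pi\rho_m]\ge1-\delta$, which is the constraint of [10]. It holds with $\delta=0$ if every $\rho_{m,x}$ is supported in the range of $\Pi$.

Both converses will follow from one inequality, Theorem 1, which assumes no constraint.

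### A. Entanglement under heterodyne detection

The first lemma lets us bound $\mathsf T_B$ by having Bob measure.

**Lemma 2.** *Let $\psi\in A\otimes(B'B)\otimes E$ be a unit vector. Let $|y\rangle$ be a bounded measurable family in $B'$ with $\int|y\rangle\langle y|\,d\mu=I$. Write $\langle y|\psi\rangle=\sqrt{r_y}\,\psi_y$ with $\|\psi_y\|=1$. Then*

$$\mathsf T_B(\psi)\le\int r_y\mathsf T_B(\psi_y)\,d\mu .$$

*Proof.* Let $\rho$ be the marginal on $B'B$ and let $\rho_y=\langle y|\rho|y\rangle$. With powers taken on supports, define

$$F(z):(v_y)\mapsto\rho^{z/2}\int|y\rangle\otimes\rho_y^{-z/2}v_y\,d\mu .$$

On $\operatorname{Re}z=0$ this is a contraction from $L^2$. On $\operatorname{Re}z=1$, each $\rho^{z/2}|y\rangle\rho_y^{-z/2}$ is a contraction on Bob's side, so $F(z)$ is a contraction from $L^1$ for the projective norm. Apply (I2) to $v_y=\rho_y^{\theta/2}\langle y|\psi\rangle$:

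$$|\rho^{\theta/2}\psi|_\theta^p\le\int r_y\,\big|(\rho_y/r_y)^{\theta/2}\psi_y\big|_\theta^p\,d\mu .$$

Both sides equal one at $\theta=0$. Differentiating there with (5) gives the claim. The difference quotients multiplying $r_y$ are uniformly bounded, because the dimension is fixed. ∎

From now on $y$ is a circular complex Gaussian variable with $\mathbb E|y|^2=h$. In expansions for $h\to0$, the symbol $O_k$ denotes a term bounded by $c(|y|+\sqrt h)^ke^{c|y|}$ for some constant $c$. Thus $\mathbb E\,O_3=o(h)$.

The next lemma constructs the filters that we will apply to Bob and Eve.

**Lemma 3.** *Let $\rho>0$ be a finite-dimensional state, $S$ an operator, $\kappa\in(0,1)$ and $\varepsilon>0$. There are entire operator functions $U_y(z)$, unitary on $\operatorname{Re}z=0$ and equal to $I$ at $z=0$, with the following properties. The operators $U_y^{\pm1}$ and $U_y'$ are $O_0$ uniformly on $0\le\operatorname{Re}z\le1$. Uniformly in real $t$ and unit vectors $\varphi$,*

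$$\mathbb E\|U_y(1+it)\varphi\|^{2/\kappa}\le1+o(h). \tag{9}$$

*Whenever $\rho_y=\rho+\bar yS+yS^\dagger+O_2$,*

$$2\operatorname{Re}\mathbb E\operatorname{Tr}[\rho_yU_y'(0)]\ge h\Big(\int_{1-\kappa}^1Q_{\rho,S}(s)\,ds-\varepsilon\Big)-o(h). \tag{10}$$

*Proof.* For each eigenvalue ratio $\xi$, let $X_\xi$ have entries $S_{ij}/\rho_j$ where $\rho_i/\rho_j=\xi$, and zero entries elsewhere. Put $\mu_\xi=\operatorname{Tr}\rho X_\xi^\dagger X_\xi$. Then

$$\operatorname{Tr}SX_\xi^\dagger=\mu_\xi,\qquad \operatorname{Tr}\rho X_\xi X_\xi^\dagger=\xi\mu_\xi,\qquad Q_{\rho,S}(s)=\sum_\xi\frac{\mu_\xi}{1-s+s\xi}.$$

For $\xi\ne\xi'$, both $\operatorname{Tr}\rho X_\xi^\dagger X_{\xi'}$ and $\operatorname{Tr}\rho X_\xi X_{\xi'}^\dagger$ vanish.

For real numbers $c_\xi$ and $\ell_\xi\ne0$, to be chosen below, set

$$X(z)=\sum_\xi c_\xi(1-e^{-\ell_\xi z})X_\xi,\qquad X_\pm=X(\pm1+it).$$

With braces denoting anticommutators, let

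$$\Theta(t)=X_+^\dagger X_++X_-X_-^\dagger-\tfrac12\{X_+,X_-^\dagger\}-\tfrac12\{X_-,X_+^\dagger\}+(\kappa^{-1}-1)(X_+-X_-)(X_+-X_-)^\dagger .$$

This is a finite sum $\sum_\nu\Theta_\nu e^{i\nu t}$ with $\Theta_{-\nu}=\Theta_\nu^\dagger$. Define

$$Z(z)=-\frac12\sum_{\nu\ne0}\Theta_\nu\frac{e^{\nu z}-1}{\sinh\nu},\qquad
U_y(z)=e^{-hz\Theta_0/2}\exp\big(\bar yX(z)-yX(-\bar z)^\dagger+hZ(z)\big).$$

The operator $Z+Z^\dagger$ vanishes at $z=it$ and equals $\Theta_0-\Theta(t)$ at $z=1+it$. So $U_y(it)$ is unitary, and clearly $U_y(0)=I$. The $O_0$ bounds hold because $X$ and $Z$ are bounded on vertical strips.

Let $N=\bar yX_+-yX_-^\dagger$, and take expectation values in $\varphi$. Uniformly in $t$,

$$\|U_y(1+it)\varphi\|^2=1+2\operatorname{Re}\big(\bar y\langle X_+-X_-\rangle\big)+\big\langle N^\dagger N+\tfrac12N^2+\tfrac12N^{\dagger2}-h\Theta(t)\big\rangle+O_3 .$$

The mean of $N^\dagger N+\frac12N^2+\frac12N^{\dagger2}$ is $h$ times the first four terms of $\Theta(t)$. Raising to the power $1/\kappa$ and averaging therefore gives

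$$1+h\kappa^{-1}(\kappa^{-1}-1)\Big(|\langle X_+-X_-\rangle|^2-\|(X_+-X_-)^\dagger\varphi\|^2\Big)+o(h).$$

The bracket is nonpositive, which proves (9).

For (10), substitute the definition of $X_\pm$ into $\Theta$. This gives

$$\operatorname{Tr}\rho\Theta(t)=\sum_\xi\mu_\xi\big[d_\xi+2c_\xi^2(1-\xi)\sinh\ell_\xi\,\cos(\ell_\xi t)\big],$$

$$d_\xi=\kappa^{-1}c_\xi^2(1-e^{-2\ell_\xi})\big(\xi e^{2\ell_\xi}-\kappa-(1-\kappa)\xi\big).$$

We also have $U_y'(0)=\bar yX'(0)+yX'(0)^\dagger+h(Z'(0)-\Theta_0/2)$. The left side of (10) is therefore

$$h\sum_\xi\mu_\xi\big[4c_\xi\ell_\xi-2c_\xi^2(1-\xi)\ell_\xi-d_\xi\big]+o(h).$$

For $\xi\ne1$, choose $c_\xi=1/(1-\xi)$ and $e^{2\ell_\xi}=(\kappa+(1-\kappa)\xi)/\xi$. Then $d_\xi=0$, and the bracket equals

$$\frac{2\ell_\xi}{1-\xi}=\int_{1-\kappa}^1\frac{ds}{1-s+s\xi}.$$

For $\xi=1$, choose $c_\xi=\kappa/(2\ell_\xi)$. As $\ell_\xi\to0$ the bracket tends to $\kappa$, which is the value of the same integral. A sufficiently small $\ell_\xi$ gives (10). ∎

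Now let Alice's space contain a mode restricted to at most $J$ photons. For $0<h\le1$, the operators

$$K_y=(1-h)^{\hat n/2}e^{\bar ya},\qquad \mathbb E\,K_y^\dagger K_y=I,$$

describe splitting off a fraction $h$ of this mode and heterodyning that fraction, with outcome $y/\sqrt h$. Write $K_y\psi=\sqrt{r_y}\,\psi_y$. For a function $f$ on unit vectors, define

$$\Gamma_hf(\psi)=\mathbb E\,r_yf(\psi_y).$$

The case $h=1$ is complete heterodyne detection, which leaves the mode in the vacuum. Adding independent Gaussian variables shows that $\Gamma_h\Gamma_1=\Gamma_1$. The mean photon number $\mathsf N(\psi)=\|a\psi\|^2$ satisfies $\Gamma_h\mathsf N=(1-h)\mathsf N$.

For a given $\psi$, restrict $B$ and $E$ to the supports of their marginals $\rho_B$ and $\rho_E$. Let $S_B$ and $S_E$ be the partial traces of $a|\psi\rangle\langle\psi|$ onto $B$ and onto $E$. Put $Q_B=Q_{\rho_B,S_B}$ and $Q_E=Q_{\rho_E,S_E}$, and define

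$$w(s)=\frac{N_B}{N_B+1-s},\qquad \mathsf I(\psi)=\int_0^1w(s)\big(\mathsf N(\psi)-Q_E(s)\big)ds .$$

The next two lemmas show that this one quantity governs both the change in $\mathsf T_B$ and the entropy that Eve receives.

**Lemma 4.** *For each $\psi$, as $h\to0$,*

$$\Gamma_h\mathsf T_B(\psi)-\mathsf T_B(\psi)\le h\,\mathsf I(\psi)+o(h).$$

*Proof.* The unnormalized marginals of $K_y\psi$ are $\rho_{B,y}=\rho_B+\bar yS_B+yS_B^\dagger+O_2$, and likewise for $E$. Take $U^B_y$ from Lemma 3 with parameter $\kappa$, and $U_y^E$ with parameter $1-\kappa$. Let

$$F_y(z)=K_y\otimes U_y^B(z)\otimes U_y^E(z).$$

On $\operatorname{Re}z=0$ this family is an isometry into $L^2$. On $\operatorname{Re}z=1$, apply it to a unit product vector and use Hölder's inequality with exponents $2$, $2/\kappa$ and $2/(1-\kappa)$. By (9), its norm into $L^1$, for the projective norm, is at most some $\Lambda=1+o(h)$. Hence (I2) gives

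$$\mathbb E|F_y(\theta)\psi|_\theta^p\le\Lambda^{p\theta}|\psi|_\theta^p .$$

Differentiate at $\theta=0$ using (5). The $O_0$ bounds justify differentiation under the expectation, and we obtain

$$\mathbb E\,r_y\big(\mathsf T(\psi_y)-\ln r_y\big)+2\operatorname{Re}\mathbb E\Big(\operatorname{Tr}[\rho_{B,y}U_y^{B\prime}(0)]+\operatorname{Tr}[\rho_{E,y}U_y^{E\prime}(0)]\Big)\le\mathsf T(\psi)+o(h).$$

The first term equals $\Gamma_h\mathsf T_B(\psi)-\mathbb E\operatorname{Tr}\rho_{B,y}\ln\rho_{B,y}$. Since $\mathbb E\rho_{B,y}=\rho_B$, Taylor's formula and (6) give

$$-\mathbb E\operatorname{Tr}\rho_{B,y}\ln\rho_{B,y}=H(B)_\psi-h\int_0^1Q_B(s)\,ds+o(h).$$

Insert (10) twice and let $\varepsilon\to0$. For every $\kappa\in(0,1)$, we find

$$\limsup_{h\to0}\frac{\Gamma_h\mathsf T_B(\psi)-\mathsf T_B(\psi)}h\le\int_\kappa^1\big(Q_B(1-s)-Q_E(s)\big)ds. \tag{11}$$

Next we prove the monogamy relation

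$$s\,Q_B(1-s)+(1-s)\,Q_E(s)\le\mathsf N(\psi). \tag{12}$$

Let $X$ act on $B$ and $Y$ on $E$, and put $v=sX\psi+(1-s)Y\psi$. Operators on different systems commute, so $\langle X\psi,Y\psi\rangle=\langle Y^\dagger\psi,X^\dagger\psi\rangle$. It follows that

$$\|v\|^2\le s\big(s\|X\psi\|^2+(1-s)\|X^\dagger\psi\|^2\big)+(1-s)\big((1-s)\|Y\psi\|^2+s\|Y^\dagger\psi\|^2\big).$$

Substitute this into $2\operatorname{Re}\langle v,a\psi\rangle-\|v\|^2\le\|a\psi\|^2$ and maximize over $X$ and $Y$. By (7), the result is (12).

By (12), the integrand in (11) is at most $(\mathsf N-Q_E(s))/s$. If $N_B>0$, the function $s\mapsto s\,w(s)$ increases from $0$ to $1$ on $[0,1]$. Averaging (11) over $\kappa$ with this distribution function gives the bound $\mathsf I(\psi)$. If $N_B=0$, then $\mathsf I=0$, and we let $\kappa\to1$ in (11). ∎

**Lemma 5.** *Split off a fraction $h$ of Alice's mode and send it through the channel $\mathcal C$ of (4), with output $E_1$. Then*

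$$H(E_1|E)=g(N_B)+h\,\mathsf I(\psi)+o(h).$$

*Proof.* The case $N_B=0$ is trivial, so let $N_B>0$. Let $\vartheta$ be the thermal state with eigenvalues $\vartheta_k=(1-q)q^k$. Let $\omega_h$ be the state of $E_1E$, so that $\omega_0=\vartheta\otimes\rho_E$. The mode $E_1$ has mean photon number $N_B(1+h\mathsf N)$, and $N_B\ln(1/q)=\int_0^1w$. Therefore

$$H(E_1|E)=g(N_B)+h\,\mathsf N\int_0^1w(s)\,ds-D(\omega_h\|\omega_0), \tag{13}$$

where $D$ is the relative entropy.

Let $b$ be the annihilation operator of $E_1$. By (4),

$$\mathcal C(|j\rangle\langle k|)=\big(N_B^{j+k}j!\,k!\big)^{-1/2}\,b^j\vartheta\,b^{\dagger k}.$$

Hence $\Delta=\omega_h-\omega_0=\sqrt h\,\Delta_1+O(h)$, where

$$\Delta_1=N_B^{-1/2}\big(b\vartheta\otimes S_E+\vartheta b^\dagger\otimes S_E^\dagger\big).$$

The remainder lies in a fixed finite-dimensional space of operators. The form $\mathcal B_{\omega_0}$ is finite on that space, because $b^j\vartheta b^{\dagger k}$ has a single nonzero diagonal, whose $l$th entry is at most a polynomial in $l$ times $q^l$.

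Taylor's formula reads

$$D(\omega_h\|\omega_0)=\int_0^1(1-t)\,\mathcal B_{\omega_0+t\Delta}(\Delta)\,dt.$$

Since $\omega_0+t\Delta\ge(1-t)\omega_0$, we have $(1-t)\mathcal B_{\omega_0+t\Delta}\le\mathcal B_{\omega_0}$. This lets us discard the remainder and apply dominated convergence in $t$ and in the resolvent integral (6). We conclude that $D(\omega_h\|\omega_0)=\frac h2\mathcal B_{\omega_0}(\Delta_1)+o(h)$.

Using $\vartheta_{k-1}=\vartheta_k/q$ and $\sum_kk\vartheta_k=N_B$, we obtain

$$\tfrac12\mathcal B_{\omega_0}(\Delta_1)=\sum_{i,j}\int_0^1\frac{|(S_E)_{ij}|^2\,du}{(1-u)\rho_j+u\rho_i/q}=\int_0^1w(s)Q_E(s)\,ds .$$

Here $\rho_i$ are the eigenvalues of $\rho_E$, and the last step substitutes $u=qs/(1-s+qs)$. Inserting this in (13) proves the lemma. ∎

We now pass from weak to complete heterodyne detection. Let $\mathsf H(\psi)$ be the value of $H(E'|E)$ when Alice's whole mode is sent through $\mathcal C$.

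**Lemma 6.** *For every $\psi$,*

$$\Gamma_1\mathsf T_B(\psi)\le\mathsf T_B(\psi)+\mathsf H(\psi)-g(N_B).$$

*Proof.* Split the mode into fractions $h$ and $1-h$, and send both through $\mathcal C$, with outputs $E_1$ and $E_2$. By (4), $\mathcal C\otimes\mathcal C$ commutes with a real beam splitter. Hence

$$H(E_1E_2|E)=\mathsf H(\psi)+g(N_B).$$

The state of $E_1E_2E$ is a mixture over $y$. In each component $E_1$ is pure, and $E_2E$ is in the state produced by $\psi_y$. Concavity of conditional entropy gives $H(E_2|E_1E)\ge\Gamma_h\mathsf H(\psi)$. The chain rule and Lemma 5 now yield

$$\Gamma_h\mathsf H-\mathsf H\le g(N_B)-H(E_1|E)=-h\,\mathsf I+o(h).$$

Together with Lemma 4, this shows that $u=\mathsf T_B+\mathsf H$ satisfies $\Gamma_hu-u\le o(h)$ at each point.

The function $u$ is continuous on the compact unit sphere, by Lemma 1 and by continuity of entropy at bounded energy [20]. So is $\Gamma_1u$. For $\varepsilon>0$, let $\psi$ maximize $f=\Gamma_1u-u-\varepsilon\mathsf N$. At this point,

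$$0\ge\Gamma_hf-f=-(\Gamma_hu-u)+\varepsilon h\,\mathsf N\ge\varepsilon h\,\mathsf N-o(h).$$

Thus $\mathsf N(\psi)=0$. The mode is then in the vacuum, so $f(\psi)=0$. It follows that $\Gamma_1u-u\le\varepsilon\mathsf N$ everywhere. Let $\varepsilon\to0$ and use $\Gamma_1\mathsf H=g(N_B)$. ∎

### B. One use of the channel

Restrict $V$ to inputs $j\le J$, delete the terms with $l>L$, and normalize each column. The result $V_{J,L}$ is an isometry, because different columns have different eigenvalues of $\hat n_{A_0}+\hat n_{B'}-\hat n_{E'}$. Put $L_J=c_1(J+1)$ and $V_J=V_{J,L_J}$.

In this subsection, all implied constants and polynomials depend only on $\tau$, $N_B$ and $N_S$. In particular, they do not depend on the dimensions of the memories.

**Lemma 7.** *For large $J$ and every finite-dimensional tripartite unit vector $\psi$ whose input mode has at most $J$ photons,*

$$\mathsf T(V_J\psi)-\mathsf T(\psi)\le H(B'|B)+H(E'|E)-g(N_B)+O(1/J), \tag{14}$$

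*with the entropies evaluated in $V_J\psi$.*

*Proof.* Let $t_L=\mathsf T(V_{J,L}\psi)-H(B'|B)-H(E'|E)$, with entropies evaluated in $V_{J,L}\psi$.

First fix $\psi$ and let $L\to\infty$. Apply Lemma 2 to $V_{J,L}\psi$, using the coherent states $|\sqrt Gy\rangle$ projected onto the truncated space $B'$. By (3), each conditional vector is a vector of $E'$ tensored with $\langle y|V_{\rm loss}\psi_L\rangle$. Here $\psi_L\to\psi$ accounts for the column normalization. By (I4) and dominated convergence,

$$\limsup_L\mathsf T_B(V_{J,L}\psi)\le\Gamma_1\mathsf T_B(V_{\rm loss}\psi).$$

The isometry $V_{\rm loss}$ is local to Alice, so it preserves $\mathsf T_B$. Also $H(E'|E)\to\mathsf H(V_{\rm loss}\psi)$, because the energies stay bounded. Lemma 6 therefore gives

$$\limsup_Lt_L\le\mathsf T(\psi)-g(N_B).$$

It remains to control the convergence uniformly. For $L\ge L_J$, (2) gives $\|V_{J,L+1}-V_{J,L}\|\le\mathrm{poly}(L)e^{-c_2L}$. Rotating each column in its own plane produces a unitary $U$ on $A_0B'E'$ with $UV_{J,L}=V_{J,L+1}$ and the same bound on $\|U-I\|$.

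This space has dimension $\mathrm{poly}(L)$. Expanding in matrix units and using (I4) gives $|U^{\pm1}|_1\le1+\mathrm{poly}(L)e^{-c_2L}$, so Lemma 1 controls the change in $\mathsf T$. The Alicki–Fannes bound [20] controls the conditional entropies independently of the conditioning systems. Together they give

$$|t_{L+1}-t_L|\le\mathrm{poly}(L)e^{-c_2L/2}.$$

Summing over $L\ge L_J$ proves (14). ∎

Inequality (14) concerns a derivative at $\theta=0$. A strong converse requires a fixed $\theta>0$, and the next lemma makes that passage.

**Lemma 8.** *Let $F(z)$ be an entire family of maps between finite-dimensional tripartite spaces. Suppose that $F(0)$ is an isometry and that $|F(z)|_{\operatorname{Re}z}\le2$ for $|\operatorname{Re}z|\le r$, where $0<r<1$. Suppose also that every unit vector $\psi$ satisfies*

$$\mathsf T(F(0)\psi)-\mathsf T(\psi)+2\operatorname{Re}\langle F(0)\psi,F'(0)\psi\rangle\le0. \tag{15}$$

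*Then $|F(\theta)|_\theta\le1+20\,\theta^2/r^2$ for $0<\theta\le r/2$.*

*Proof.* Choose $v$ and $v^*$ with $|v|_\theta=|v^*|_{-\theta}=1$ and $\langle v^*,F(\theta)v\rangle=|F(\theta)|_\theta$. By (I3), take extremal functions $f$, $f^*$ and $k$ with

$$f(\theta)=v,\qquad f^*(-\theta)=v^*,\qquad k(0)=F(0)f(0).$$

All three take unit vectors as values at $z=0$. By (5), $\mathsf T(f(0))=-2\operatorname{Re}\langle f(0),f'(0)\rangle$, and the same holds for $k$.

Put $u=Ff-k$. Then $u(0)=0$, and (15) with $\psi=f(0)$ says that

$$\operatorname{Re}\langle k(0),u'(0)\rangle\le0 .$$

Moreover $|u(z)|_{\operatorname{Re}z}\le3$ for $|\operatorname{Re}z|\le r$. Applying (I2) to $u(z)/z$ gives $\|u'(0)\|\le3/r$.

Consider the analytic functions

$$\alpha(z)=\langle f^*(-\bar z),k(z)\rangle,\qquad \beta(z)=\langle f^*(-\bar z),u(z)\rangle,$$

and let $d=\|f^*(0)-k(0)\|$. We have $|\alpha|\le1$ on the unit disc and $1-\operatorname{Re}\alpha(0)=d^2/2$. Since $\theta\le\frac12$, Harnack's inequality gives $1-\operatorname{Re}\alpha(\theta)\ge d^2/6$.

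We also have $\beta(0)=0$, $\operatorname{Re}\beta'(0)\le3d/r$, and $|\beta|\le3$ on $|z|\le r$. Cauchy's estimates give $\operatorname{Re}\beta(\theta)\le3d\theta/r+6\theta^2/r^2$. Hence

$$|F(\theta)|_\theta=\operatorname{Re}\big(\alpha(\theta)+\beta(\theta)\big)\le1-\frac{d^2}6+\frac{3d\theta}r+\frac{6\theta^2}{r^2}\le1+\frac{20\,\theta^2}{r^2}.\qquad∎$$

For small $\theta>0$, set $J=\lceil\theta^{-2}\rceil$ and define the damping operator

$$D_\theta=e^{-\theta\lambda\hat n/2}.$$

Let $\sigma$ be the state, diagonal in the number basis, with eigenvalues

$$\sigma_k=\Big(1-\frac1J\Big)\frac{N_S'^{\,k}}{(N_S'+1)^{k+1}}+\frac1{J(k+1)(k+2)} .$$

It is close to the capacity-achieving output state, but has a polynomial tail. Let $\hat V$ be any compression of $V$ by finite photon cutoffs large enough to contain the domain and range of $V_J$.

**Lemma 9.** *There are $\theta_0,c>0$, depending only on $\tau,N_B,N_S$, with the following property. Let $0<\theta\le\theta_0$ and*

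$$C_\theta=C-\lambda N_S+c\,\theta\ln^2\theta .$$

*For positive semidefinite $W$ on $B'B$ and $\Omega$ on $E'E$, put $W_B=\operatorname{Tr}_{B'}[\sigma W]$ and $\Omega_E=\operatorname{Tr}_{E'}\Omega$. Then every finite-dimensional $\psi$ satisfies*

$$\big|W^{\theta/2}\Omega^{\theta/2}\hat VD_\theta\psi\big|_\theta\le e^{\theta C_\theta/2}\,\big|W_B^{\theta/2}\Omega_E^{\theta/2}\psi\big|_\theta . \tag{16}$$

*Proof.* By continuity, assume that $W$ and $\Omega$ are invertible. Extend $V_J$ by zero to inputs $j>J$. We split $\hat VD_\theta$ into $V_JD_\theta$ and a remainder.

*The remainder.* Operator concavity and monotonicity of $x^\theta$ give

$$\langle k|W^\theta|k\rangle\le\langle k|W|k\rangle^\theta\le(W_B/\sigma_k)^\theta .$$

Thus $\|W^{\theta/2}|k\rangle W_B^{-\theta/2}\|\le\sigma_k^{-1/2}\le\sqrt J(k+2)$. Similarly, $\|\Omega^{\theta/2}|l\rangle\Omega_E^{-\theta/2}\|\le1$.

Expand $(\hat V-V_J)D_\theta$ in matrix units, and use (I4) and (2). Its contribution to the constant in (16) is at most

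$$\mathrm{poly}(J)e^{-c_2J}+\sum_{j>J}\mathrm{poly}(j)e^{-\theta\lambda j/2}=O(\theta^2).$$

*The main term.* Restrict $B'$ and $E'$ to the photon numbers produced by $V_J$. Both then have dimension $O(J)$. Writing $P$ for either projection, set

$$\tilde W=PWP+J^{-1}I\otimes W_B,\qquad \tilde\Omega=P\Omega P+(J\dim E')^{-1}I\otimes\Omega_E .$$

Since $PW^\theta P\le\tilde W^\theta$, the operator $W^{\theta/2}P$ is a contraction times $\tilde W^{\theta/2}$. The same holds for $\Omega$. By (I4), we may replace $W,\Omega$ by $\tilde W,\tilde\Omega$ on the left side of (16).

The operator $\Phi=V_J^\dagger(-\ln\sigma)V_J$ is diagonal. On inputs with at most $J$ photons, it satisfies

$$0\le\Phi\le O(\ln J),\qquad \Phi\le g(N_S')+\lambda(\hat n-N_S)+O(1/J). \tag{17}$$

The first bound uses the polynomial tail of $\sigma$. The second uses its thermal part and the fact that $V_J|j\rangle$ has mean output photon number $\tau j+N_B+O(1/J)$.

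On these inputs, define

$$F(z)=\big(\tilde W^{z/2}W_B^{-z/2}\big)\big(\tilde\Omega^{z/2}\Omega_E^{-z/2}\big)V_J\,e^{z(g_J-\Phi)/2},\qquad g_J=g(N_B)-c_3/J,$$

where $c_3$ is a sufficiently large constant. We check the hypotheses of Lemma 8.

The map $F(it)$ is an isometry. Every positive $X$ on $B'B$ obeys $X\le(\dim B')\,I\otimes\operatorname{Tr}_{B'}X$, so

$$J^{-1}I\otimes W_B\le\tilde W\le\mathrm{poly}(J)\,I\otimes W_B.$$

The operator $\tilde\Omega$ is likewise within polynomial factors of $I\otimes\Omega_E$. Expanding $V_J$ in matrix units and using (17), we get $|F(\pm1+it)|_{\pm1}\le J^{c_4}$ for a constant $c_4$. By (I2), $|F(z)|_{\operatorname{Re}z}\le2$ whenever $|\operatorname{Re}z|\le r=\ln2/(c_4\ln J)$.

Next, let $\rho$ be the state $V_J\psi$ for a unit vector $\psi$. Then

$$2\operatorname{Re}\langle F(0)\psi,F'(0)\psi\rangle=g_J+\operatorname{Tr}\rho\,(\ln\tilde W-\ln W_B+\ln\sigma)+\operatorname{Tr}\rho\,(\ln\tilde\Omega-\ln\Omega_E).$$

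We bound the two traces by the Gibbs variational principle and Lieb's triple matrix inequality [21],

$$\operatorname{Tr}e^{\ln X-\ln Y+\ln Z}\le\int_0^\infty\operatorname{Tr}\big[X(Y+u)^{-1}Z(Y+u)^{-1}\big]du .$$

Take $X=\tilde W$, $Y=I\otimes W_B$ and $Z=\sigma\otimes\rho_B$, treating a singular $\rho_B$ by continuity. Since $\operatorname{Tr}_{B'}[\sigma\tilde W]\le(1+1/J)W_B$, the integral is at most $1+1/J$. Hence

$$\operatorname{Tr}\rho\,(\ln\tilde W-\ln W_B+\ln\sigma)\le-H(B'|B)+1/J .$$

The same argument with $I$ in place of $\sigma$ bounds the second trace by $-H(E'|E)+1/J$. Lemma 7 now implies (15).

Lemma 8 therefore gives $|F(\theta)|_\theta\le1+O(\theta^2\ln^2\theta)$. Finally,

$$\tilde W^{\theta/2}\tilde\Omega^{\theta/2}V_JD_\theta=F(\theta)\cdot e^{\theta(\Phi-g_J)/2}D_\theta P_J\cdot W_B^{\theta/2}\Omega_E^{\theta/2},$$

where $P_J$ projects onto $j\le J$. The middle factor is local to Alice. By (17), its norm is at most $\exp[\frac\theta2(C-\lambda N_S+O(\theta^2))]$. Adding the remainder proves (16). ∎

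### C. The bound for feedback codes

**Theorem 1.** *Let $\mathcal P$ be a phase-insensitive Gaussian channel and $N_S>0$. Let $\theta_0$ and $C_\theta$ be as in Lemma 9, let $0<\theta\le\theta_0$, and put $\gamma=\theta/(1+\theta)$. Every $(n,M)$ feedback code, as defined in Section II-B, satisfies*

$$p_{\rm succ}[D_\theta^{\otimes n}]+u^\gamma\,p_{\rm err}[D_\theta^{\otimes n}]\le\Big[e^{nC_\theta}\Big(\frac1M+u\Big)\Big]^\gamma\qquad\text{for all }u\ge0. \tag{18}$$

*Proof.* Fix the message $m$ and insert $D_\theta$ before each channel use. First suppose that all spaces and outcome sets are finite, with $\hat V$ in place of $V$. We allow Alice's maps to be contractions and Bob's instruments to be trace nonincreasing.

Each history of outcomes determines an unnormalized tripartite vector $\psi$. We attach to it positive operators $W$ on Bob's space and $\Omega$ on Eve's, working backward in time.

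- At the end of transcript $x$, take $W_x=I$ if $\hat m(x)=m$, and $W_x=uI$ otherwise. Let $\Omega_x$ be Eve's marginal of the final vector $\psi_x$.
- Before an instrument with Kraus operators $K_o$, take $W=\sum_oK_o^\dagger W_oK_o$ and $\Omega=\sum_o\Omega_o$, where $W_o,\Omega_o$ belong to the history after outcome $o$.
- Before a channel use, take $W_B$ and $\Omega_E$ as in Lemma 9.
- Across Alice's operations, leave both operators unchanged.

At each stage, consider the potential

$$\Sigma=\sum_{\text{histories}}\big|W^{\theta/2}\Omega^{\theta/2}\psi\big|_\theta^p .$$

Alice's operations do not increase $\Sigma$, by (I4). A channel use multiplies it by at most $e^{\gamma C_\theta}$, by Lemma 9 and the identity $p\theta/2=\gamma$.

Bob's instruments do not increase $\Sigma$ either. To see this, consider

$$F_o(z)=W_o^{z/2}K_oW^{-z/2}\otimes\Omega_o^{z/2}\Omega^{-z/2}.$$

If necessary, add small multiples of the identity to $W$ and $\Omega$, and remove them afterward. On $\operatorname{Re}z=0$, the family $(F_o)_o$ is a contraction into $\ell^2$. On $\operatorname{Re}z=1$, the Cauchy–Schwarz inequality gives, for unit vectors,

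$$\sum_o\|W_o^{1/2}K_oW^{-z/2}\varphi_B\|\,\|\Omega_o^{1/2}\Omega^{-z/2}\varphi_E\|\le1 .$$

So the family is a contraction into $\ell^1$ for the projective norm. The claim follows from (I2).

Initially all spaces are one-dimensional. There $\Omega=\sum_x\|\psi_x\|^2\le1$ and $W\le q_m+u$, where

$$q_m=\sum_{x:\hat m(x)=m}\operatorname{Tr}[\Lambda_x\sigma^{\otimes n}].$$

The initial potential is thus at most $(q_m+u)^\gamma$.

At the end, Eve's marginal of $\Omega_x^{z/2}\psi_x$ is a projection when $\operatorname{Re}z=-1$, with powers taken on the support. Hence $|\Omega_x^{z/2}\psi_x|_{-1}\le1$ on that line, and (I2) gives $|\Omega_x^{-\theta/2}\psi_x|_{-\theta}\le\|\psi_x\|^{1-\theta}$. By duality,

$$|\Omega_x^{\theta/2}\psi_x|_\theta^p\ge\|\psi_x\|^{(1+\theta)p}=\|\psi_x\|^2 .$$

Comparing the final and initial potentials, we obtain

$$\sum_{\hat m(x)=m}\|\psi_x\|^2+u^\gamma\sum_{\hat m(x)\ne m}\|\psi_x\|^2\le\big[e^{nC_\theta}(q_m+u)\big]^\gamma . \tag{19}$$

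For a general code, keep finitely many transcripts. Compress every operation by finite-rank projections that increase to the identity, using photon cutoffs on the modes. Each transcript involves finitely many contractions, all converging strongly. Hence $\|\psi_x\|^2$ and $\operatorname{Tr}[\Lambda_x\sigma^{\otimes n}]$ converge. Since $C_\theta$ does not depend on the compression, (19) passes to the limit, and then to the set of all transcripts.

Finally, average (19) over $m$, using $\sum_mq_m=1$ and the concavity of $x^\gamma$. ∎

The strong converse follows because the cutoff projection is a superposition of product operators, each of which can be applied one channel use at a time.

**Corollary 1 (Strong converse).** *Let $0<\theta\le\theta_0$. Every feedback code of rate at least $R$ that obeys the occupation constraint (8) satisfies*

$$\sqrt{p_{\rm succ}}\le\sqrt\delta+\frac{e^{\theta\lambda/2}}{1-e^{-\theta\lambda/2}}\exp\Big[-\frac{n\theta}{2(1+\theta)}\big(R-C-\lambda N_S\theta-c\,\theta\ln^2\theta\big)\Big]. \tag{20}$$

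*Consequently, for fixed $R>C$, the success probability tends to zero as $n\to\infty$ whenever $\delta\to0$. It does so exponentially if $\delta$ is zero or exponentially small.*

*Proof.* With $L=\lceil nN_S\rceil$, we have

$$\Pi=\int_0^{2\pi}\frac{d\phi}{2\pi}\,b(\phi)\,\big(D_\theta e^{i\phi\hat n}\big)^{\otimes n},\qquad b(\phi)=\sum_{j=0}^Le^{(\theta\lambda/2-i\phi)j},$$

and $|b(\phi)|\le e^{\theta\lambda L/2}/(1-e^{-\theta\lambda/2})$.

Absorbing the rotations $e^{i\phi\hat n}$ into Alice's operations gives another feedback code. Apply Theorem 1 with $u=0$ to each of these codes. The triangle inequality gives

$$\sqrt{p_{\rm succ}[\Pi]}\le\frac{e^{\theta\lambda(nN_S+1)/2}}{1-e^{-\theta\lambda/2}}\;e^{-n\gamma(R-C_\theta)/2}.$$

Since $\theta=\gamma+\gamma\theta$, the right side is the second term of (20). It remains to use $\sqrt{p_{\rm succ}}\le\sqrt{p_{\rm succ}[\Pi]}+\sqrt{p_{\rm all}[I-\Pi]}$. For $R>C$, the factor in parentheses in (20) is positive when $\theta$ is small. ∎

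**Corollary 2 (Feedback capacity).** *Every $(n,M)$ feedback code that obeys the mean photon-number constraint satisfies*

$$p_{\rm succ}\ln M\le nC+\ln2 .$$

*Hence the classical capacity of $\mathcal P$ with classical feedback, under this constraint, is $g(\tau N_S+N_B)-g(N_B)$.*

*Proof.* Keep the code fixed. Take $u=1/M$ in (18) and multiply by $M^\gamma$:

$$p_{\rm all}[D_\theta^{\otimes n}]+(M^\gamma-1)\,p_{\rm succ}[D_\theta^{\otimes n}]\le\big(2e^{nC_\theta}\big)^\gamma . \tag{21}$$

Record the message and the outcomes in orthogonal registers, so that the protocol becomes a product of isometries. Let $\Psi_k$ be the vector just before use $k$. Let $\Psi_k^\theta$ be the same vector with the earlier inputs damped.

Each input has finite mean photon number, so dominated convergence gives $\|(I-D_\theta)\Psi_k\|=o(\sqrt\theta)$. By telescoping, $\|\Psi_k^\theta-\Psi_k\|=o(\sqrt\theta)$, and $p_{\rm succ}[D_\theta^{\otimes n}]\to p_{\rm succ}$. Moreover,

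$$1-p_{\rm all}[D_\theta^{\otimes n}]=\sum_{k=1}^n\big\|(I-D_\theta^2)^{1/2}\Psi_k^\theta\big\|^2\le\theta\lambda nN_S+o(\theta).$$

Expanding (21) to first order in $\theta$ now gives

$$-\lambda nN_S+p_{\rm succ}\ln M\le\ln2+n(C-\lambda N_S),$$

which is the stated bound. All rates below $C$ are achievable with coherent states and no feedback [8]. ∎

Rates below $C$ are also achievable without feedback under (8) with $\delta\to0$ [10], [11]. The threshold in Corollary 1 is therefore exact.

## IV. Conclusion

Shannon's feedback theorem holds for every single-mode phase-insensitive Gaussian channel. When the parties start unentangled, classical feedback and quantum memory cannot improve on the rate of ordinary coherent-state codes. Under the occupation constraint, that rate remains a strong converse threshold. The reason is inequality (14): the conditional entropies delivered to the receiver and the environment must pay for any growth in tripartite entanglement, plus the fixed amount $g(N_B)$ in each use.

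We have not treated phase-sensitive channels, whose capacities without feedback are now known in the single-mode case [12]. Nor do we claim that the exponent in (20) is optimal, so the effect of feedback on the exact strong converse exponent and on the second-order rate remains open. Lemmas 1–3 and 8, and the potential argument of Theorem 1, do not use the Gaussian form of the channel. They may therefore help to decide the feedback question for other channels, such as general Hadamard channels.
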